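# Cyclic DP-CSGP: Compressed Communication Lowers the Noise Needed for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized method DP-CSGP, each node draws one sample per iteration, adds Gaussian noise to its gradient, and compresses its messages with error feedback. Since error feedback eventually transmits everything, the compressor appears irrelevant to privacy. We show that it can be decisive. With exact communication or random sparsification, the noise variance $\sigma^2$ cannot fall below the squared gradient bound $G^2$ by more than a logarithmic factor. Sending a $1/m$ fraction of the coordinates in a public *cyclic* order divides this floor by $m$, for smooth non-convex losses on directed graphs and small step sizes. This is optimal among linear compressors up to logarithms. We also determine the exact limiting privacy loss: with $J$ samples per node and $T$ iterations, it is Gaussian with parameter $\mu^2=Tm\,(e^{4G^2/(m\sigma^2)}-1)/J^2$. Consequently, for large enough $J$, the utility bound of DP-CSGP is reached privately in $\tilde O(J^2\epsilon^2/m)$ iterations. Compressing by a factor $m$ thus divides the iteration bound by $m$ and the communication bound by $m^2$.

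## I. Introduction

Decentralized learning lets $n$ nodes, each holding $J$ samples, solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j), \tag{1}$$

by exchanging messages with their neighbors. These messages should be both short and private. Zhu *et al.* [1] address both needs with DP-CSGP, which combines push-sum averaging, error-feedback compression and noisy single-sample gradients. They bound the average squared gradient norm by $O(\alpha)$, where

$$\alpha=\frac{\sqrt{d\log(1/\delta)}}{\sqrt n\,J\epsilon},$$

using the parameters

$$T=\frac{J^2\epsilon^2}{c_2^2\,d\log(1/\delta)},\qquad \sigma^2=\frac{c_2^2\,TG^2\log(1/\delta)}{J^2\epsilon^2}=\frac{G^2}{d},\qquad \eta=\frac1{\sqrt{T/n}+L}. \tag{2}$$

Their privacy argument treats compression as post-processing and invokes the moments accountant [2]. The accountant requires $\epsilon<c_1T/J^2$, which under (2) means $\epsilon\gtrsim d\log(1/\delta)$. This restriction reflects a real obstacle. At variance $G^2/d$, a single gradient can stand $\sqrt d$ standard deviations above the noise. Keeping the same noise formula and satisfying the accountant takes at least $d$ times more iterations, up to a constant.

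However, an observer of DP-CSGP does not see individual noisy gradients. They first pass through the error-feedback buffer, where they are added together. We therefore ask: *can a compressor that discards nothing and keeps no secret lower the noise needed for privacy, and by how much?* Our results are as follows.

- **Privacy from a public compressor.** Cyclic sparsification with period $m$ makes the accountant's noise formula valid down to $\sigma^2=\tilde O(G^2/m)$ (Theorem 1). The observer sees every message and knows the schedule.

- **Exact privacy loss.** We find the limiting worst-case privacy curve (Theorem 2). It equals that of mini-batches of size $m$. Under (2), with $k$ coordinates per message, the Gaussian privacy parameter is proportional to $\sqrt{(e^{4k}-1)/k}$.

- **Matching lower bounds.** Up to logarithms, no linear compressor of the same rate has a lower noise floor, and random sparsification does not lower the floor at all (Theorem 3). For large $d$ and small $\delta$, the privacy claim of [1, Theorem 1] fails for every compressor that the theorem admits.

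- **Fewer iterations through compression.** Utility $O(\alpha)$ is reached privately with $\tilde O(J^2\epsilon^2/m)$ iterations and $\tilde O(dJ^2\epsilon^2/m^2)$ numbers per link (Corollary 1). For large $J$, the parameters (2) become valid when each message carries one coordinate (Corollary 2).

## II. Related Works

### A. Compression in decentralized and private learning

Without noise, DP-CSGP is the quantized push-sum method of Taheri *et al.* [4], which builds on [3]. Toghani and Uribe [5] damp the mixing matrix to allow strong compression, and we do the same. Stich and Karimireddy [6] relate error feedback to delays and mini-batches at the level of convergence rates. Staggered transmission of parameter blocks is used, without privacy, in [7].

Privacy amplification by compression is known when coordinates are randomly discarded or the selection is hidden from the observer [8], [9]. Neither happens here. Zhang *et al.* [10] keep a hidden error-feedback buffer to remove clipping bias, at the price of additional noise. We are not aware of an earlier result in which error feedback with a public compressor reduces the required noise.

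### B. Noise floors and hidden states

Ertan and van Dijk [11] prove a noise floor for DP-SGD. Menart and Nikolov [12] show that small batches are costly when each batch is privatized separately. Gaussian limits for subsampled mechanisms with all iterates released are due to [13], [14].

The closest techniques come from hidden-state privacy. Feldman *et al.* [15] absorb the effect of a sample into *later* noise, and [16], [17] extend this idea to non-convex losses. For linear losses, Choquette-Choo *et al.* [18] observe that a sum of noisy gradients is a Gaussian mechanism with binomial sensitivity. Steinke *et al.* [19] propose this as a heuristic for general losses, although it can fail [19], [20].

In our setting some coordinates are released at every iteration, so for them no later noise is available. We absorb each sample into both earlier and later noise, over a different interval for each coordinate. Our separation of time into non-interacting blocks is in the spirit of [21].

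## III. Algorithm Development

**Network Model.** The nodes form a directed graph with a non-negative weight matrix $P$, where $P_{ij}>0$ only if $j$ can send to $i$.

**Assumption 1 (Mixing Matrix).** $P$ is irreducible and column-stochastic, with a positive diagonal.

**Proposition 1** ([22]; see [1, Proposition 1])**.** There are a stochastic vector $\phi$ and constants $C\ge1$, $\lambda\in(0,1)$ and $\beta\in(0,1]$ such that $\|P^t-\phi\mathbf 1^\top\|_2\le C\lambda^t$ and $[P^t\mathbf 1]_i\ge\beta$ for all $i$ and $t\ge0$.

We write $\Gamma=C/(\beta(1-\lambda))$. Algorithm 1 is DP-CSGP with a shifted time index and a compressor $Q_t$ that may depend on $t$. The matrices $X,\hat X,W,U$ stack the corresponding node vectors as rows.

> **Algorithm 1** (DP-CSGP [1] with column-stochastic matrix $A$)
>
> Start from $X^0=\hat X^0=0$ and $y^0=\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Set $W^t=X^{t-1}+(A-I)\hat X^{t-1}$, $y^t=Ay^{t-1}$ and $z_i^t=w_i^t/y_i^t$.
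> 2. Draw $\xi_i^t$ uniformly from $\{1,\dots,J\}$ and $N_i^t\sim\mathcal N(0,\sigma^2I_d)$.
> 3. Set $U_i^t=\nabla f_i(z_i^t;\xi_i^t)+N_i^t$ and $x_i^t=w_i^t-\eta U_i^t$.
> 4. Send $q_i^t=Q_t(x_i^t-\hat x_i^{t-1})$ and $y_i^t$. Set $\hat x_i^t=\hat x_i^{t-1}+q_i^t$.

The *transcript* consists of all messages of all nodes. As in [1], the seeds of random linear compressors are public.

**Definition 1 ($(\epsilon,\delta)$-DP).** The algorithm is $(\epsilon,\delta)$-DP if its transcript laws $\mathsf T,\mathsf T'$ satisfy $\mathsf T(O)\le e^\epsilon\mathsf T'(O)+\delta$ for every event $O$, whenever the two data sets differ in one loss at one node.

**Definition 2 (Cyclic DP-CSGP).** Fix an integer $1\le m\le d$ and let $A=I+(P-I)/m$. For $t<m$, let $Q_t=0$. For $t\ge m$, let $Q_t$ keep the coordinates $c\equiv t\pmod m$ and set the others to zero.

Coordinate $c$ is thus sent at times $t_1<t_2<\cdots$, with $m\le t_1<2m$ and $t_{j+1}=t_j+m$. With $t_0=0$, we call the intervals $(t_{j-1},t_j]$ the *windows* of $c$. The case $m=1$ is exact communication.

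**Remark 1.** The messages have essentially the same length as those of the sparsifier $\mathrm{rand}_{1/m}$ used in [1]. A single $Q_t$ is not contractive when $m>1$, so we prove convergence directly.

## IV. Theoretical Analysis

All statements concern losses satisfying the following two assumptions. We take $J\ge2$ and $\eta,\sigma>0$.

**Assumption 2 (Smoothness).** Each $\nabla f_i(\cdot\,;j)$ is $L$-Lipschitz.

**Assumption 3 (Bounded Gradient).** $\|\nabla f_i(x;j)\|\le G$ for all $i,j,x$.

For a failure probability $\tau\in(0,1)$, define

$$\kappa=\frac{4G^2}{m\sigma^2},\quad R=\sigma\Big(\sqrt d+\sqrt{2\log\tfrac{nT}{\tau}}\Big),\quad \nu=21n\Gamma^2\eta(G+R),\quad \rho(\tau)=\frac{mL\nu}{G}.$$

By Gaussian concentration, $\|N_i^t\|\le R$ for all $i$ and $t\le T$ with probability at least $1-\tau$. The quantity $\rho$ bounds the relative change of a gradient during one period. The next lemma is proved in the Appendix.

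**Lemma 1 (Network Bounds).** Cyclic DP-CSGP satisfies:

(i) $\frac1n\sum_i\mathbb E\|z_i^t-\bar x^{t-1}\|^2\le32\Gamma^2\eta^2(m^2G^2+md\sigma^2)$, where $\bar x^t=\frac1n\sum_ix_i^t$.

(ii) If all noise vectors up to time $T$ have norm at most $R$, then $\|z_i^t-z_i^{t-1}\|\le\nu$ for $2\le t\le T$, whichever losses are used at each iteration.

### A. Privacy Guarantee

**Theorem 1 (Privacy Guarantee).** There is an absolute constant $c_0$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/e$ and $m\le J/2$, and let $r\ge1$ be an integer with $T(m/J)^r\le\delta/50$. If $\rho(\delta/50)\le1/8$ and

$$\sigma^2\ge c_0G^2\log(1/\delta)\,\max\Big\{\frac{T}{J^2\epsilon^2},\ \frac rm\Big\}, \tag{3}$$

then cyclic DP-CSGP is $(\epsilon,\delta)$-DP.

The main step is to show that a use of a sample can be imitated by a small shift of the noise. We first set up the notation.

*Hybrid runs.* Fix node $i$, and let $\ell_1,\ell_2$ be the two versions of its $J$-th loss. We drop the index $i$ from its iterates. Take independent $B_t\sim\mathrm{Bernoulli}(1/J)$ and $\zeta_t$ uniform on $\{1,\dots,J-1\}$. For a word $h\in\{0,1,2\}^{\mathbb N}$, *run $h$* uses the loss $\ell_{h_t}$ at time $t$ if $B_t=1$ and $h_t\ne0$. Otherwise it uses $f_i(\cdot\,;\zeta_t)$.

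Runs continue past time $T$, but the transcript stops at $T$. Its law is denoted by $\mathsf T_h$. The constant words $1$ and $2$ give the two real runs.

*Blocks.* A *$K$-system* is an increasing sequence of intervals $E_1,\dots,E_M$ whose enlargements $E_l^+=\{t\ge1:\operatorname{dist}(t,E_l)<m\}$ are disjoint and have length at most $Km$. Let $h$ be nonzero on these blocks, and let $h^\circ$ be $h$ with its letters in the blocks replaced by $0$. Put $\mathcal B_l=\{s\in E_l:B_s=1\}$ if this set has at most $r$ elements, and $\mathcal B_l=\emptyset$ otherwise.

*Reference law.* Let $S$ collect the randomness of the other nodes, all $\zeta_t$, and the $B_t$ outside the blocks. Under the law $\mathbb Q$, the vectors $Z^t$ are independent standard Gaussians, independent of $S$. Let $\Psi(S,Z)$ be the transcript of run $h^\circ$ when node $i$ uses the noise $\sigma Z$. Under $\mathbb Q$, it has law $\mathsf T_{h^\circ}$.

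A shift $u=(u^t)$ is *predictable* if $u^t$ is a function of $(S,Z^{<t})$. For a bounded, finitely supported, predictable $u$, put $\mathcal E(u)=\exp(\langle u,Z\rangle-\|u\|^2/2)$. Then

$$\mathbb E_{\mathbb Q}\,\mathcal E(u)=1,\qquad \mathcal E(u)\mathcal E(u')=\mathcal E(u+u')\,e^{\langle u,u'\rangle}. \tag{4}$$

*Spreading a gradient.* For each time $s$ and coordinate $c$, fix an interval $I_c(s)\ni s$ of length $m$ inside a window of $c$. Let $D_s^t$ project onto the coordinates $c$ with $t\in I_c(s)$. The map $v\mapsto(D_s^tv/\sqrt m)_t$ is an isometry. For $s\in E_l$, define

$$v_s=\nabla\ell_{h_s}-\nabla f_i(\cdot\,;\zeta_s),\qquad \bar u_s^t=\frac{D_s^t\,v_s(z_{(l)})}{m\sigma},$$

where $z_{(l)}$ is the query point at time $\min E_l^+$ of run $h^\circ$ with noise $\sigma Z$. Note that $\|\bar u_s\|\le\sqrt\kappa$.

**Lemma 2 (Simulation).** There are predictable shifts $u_{\mathcal B}$, indexed by $\mathcal B\subseteq E_l$ and supported on $E_l^+$, with

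$$\Big\|u_{\mathcal B}-\sum_{s\in\mathcal B}\bar u_s\Big\|\le\sqrt2\,(K+2)\,\rho(\tau)\sqrt\kappa\,|\mathcal B|, \tag{5}$$

such that the following holds. Define $\mathbb P_h$ by

$$\frac{d\mathbb P_h}{d\mathbb Q}=\prod_{l=1}^M\Lambda_l,\qquad \Lambda_l=\sum_{\mathcal B}\Pr(\mathcal B_l=\mathcal B)\,\mathcal E(u_{\mathcal B}).$$

Then the law of $\Psi$ under $\mathbb P_h$ is within total variation distance $\tau+\sum_l(|E_l|/J)^{r+1}$ of $\mathsf T_h$.

*Proof.* **Step 1: an exact identity.** Suppose that runs $h$ and $h^\circ$ are in the same state just before $E_l^+$. Within $E_l$, let run $h$ use the differing loss at the times in $\mathcal B$. Denote its variables by $x^t,z^t,N^t$, and put

$$\Theta_s^t=\mathbf 1[t\ge s]\,I-\frac1m\sum_{t'\le t}D_s^{t'},\qquad \Delta^t=\sum_{s\in\mathcal B}\Theta_s^t\,v_s(z^t).$$

The matrix $\Theta_s^t$ is diagonal with entries in $[-1,1]$. Its $c$-th entry vanishes unless $t\in I_c(s)$ and $t<\max I_c(s)$. Coordinate $c$ is not sent at such a time. Hence $Q_t\Delta^t=0$. Moreover, $\Delta^t=0$ before $E_l^+$ and at its last iteration.

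We choose the noise $\tilde N^t$ of run $h^\circ$ so that its state is $x^t+\eta\Delta^t$. The two runs then send identical messages and leave $E_l^+$ in the same state. The query point of run $h^\circ$ is $\tilde z^t=z^t+\eta\Delta^{t-1}/y^t$. Let $g_t$ be the gradient of the loss that it uses at time $t$. Subtracting the two updates shows that the required noise satisfies

$$\begin{aligned}\tilde N^t-N^t&=\mathbf 1[t\in\mathcal B]\,v_t(z^t)-(\Delta^t-\Delta^{t-1})+g_t(z^t)-g_t(\tilde z^t)\\&=\frac1m\sum_{s\in\mathcal B}D_s^tv_s(z^t)-\sum_{s\in\mathcal B}\Theta_s^{t-1}\big(v_s(z^t)-v_s(z^{t-1})\big)+g_t(z^t)-g_t(\tilde z^t).\end{aligned} \tag{6}$$

Given $S$ and $\mathcal B$, the right side depends only on noise drawn before time $t$.

**Step 2: the size of the shift.** Let $b_t=|\{s\in\mathcal B:|t-s|<m\}|$. Only these $s$ contribute to (6), and $\|(b_t)\|_2\le\sqrt{2m}\,|\mathcal B|$. Each $v_s$ is $2L$-Lipschitz and bounded by $2G$. Suppose that $z^t$ moves by at most $\nu$ per iteration. Then (6) differs from $\sigma\sum_s\bar u_s^t$ by a remainder of norm at most

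$$b_t\big(2KL\nu+2L\nu+2LG\eta/\beta\big)\le2(K+2)L\nu\,b_t. \tag{7}$$

Dividing by $\sigma$ and taking the $\ell_2$ norm over $t$ gives the right side of (5).

**Step 3: the law of the shifted noise.** We construct $Z$ in time order. Outside the enlarged blocks, let $Z^t=N^t/\sigma$. At the start of $E_l^+$, copy the network state reached by run $h^\circ$ with noise $\sigma Z$. Continue the copy as run $h$, with noise $N$ and with uses $\mathcal B_l$ in $E_l$. Evaluate (6) along the copy, and clip its remainder to the bound (7). Call the result $\sigma u^t$, and set $Z^t=N^t/\sigma+u^t$. The clipping ensures (5) on every path.

Given $S$ and $\mathcal B_l$, the earlier noise in the block can be recovered recursively from $Z^{<t}$. Hence $u=u_{\mathcal B_l}$ is predictable, and the block has conditional density $\mathcal E(u_{\mathcal B_l})$ with respect to $\mathbb Q$. The set $\mathcal B_l$ is independent of $S$ and of the $Z^t$ before the block. Averaging over it gives $\Lambda_l$, so $(S,Z)$ has law $\mathbb P_h$.

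Except with probability $\tau+\sum_l(|E_l|/J)^{r+1}$, all noise vectors up to time $T$ have norm at most $R$, and no block contains more than $r$ uses. On this event, induction on $t\le T$ and Lemma 1(ii) show that the copy coincides with run $h$ and that no clipping occurs. By Step 1, $\Psi(S,Z)$ is then the transcript of run $h$. ∎

*Proof of Theorem 1.* If $T<m$, the transcript does not depend on the data. Otherwise, cover $[1,T]$ by consecutive intervals of length $m$, and split them into three classes by their index modulo 3. Each class is a $3$-system with $M\le T/m$.

Zeroing one class at a time leads from either real run to the zero word in three steps. It therefore suffices to compare $h$ with $h^\circ$ six times. Apply Lemma 2 with $\tau=\delta/50$. The total variation error is at most $\delta/25$, and (5) gives $\|u_{\mathcal B}\|\le\gamma|\mathcal B|$ with $\gamma=2\sqrt\kappa$.

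We first reduce to one dimension, as in [18, Lemma 4.5]. Write $\preceq$ for the convex order, and let $e_s(x)=e^{sx-s^2/2}$ and $Y\sim\mathcal N(0,1)$. If $\|u\|\le s$, append to $u$ one more step, with a fresh Gaussian, to obtain $u^+$ of norm exactly $s$. Since $\mathbb E\,\mathcal E(\theta u^+)=1$ for every real $\theta$, we have $\langle u^+,Z\rangle\sim\mathcal N(0,s^2)$. Jensen's inequality then gives $\mathcal E(u)\preceq e_s(Y)$.

Let $b=|\mathcal B_l|$ and $F_\gamma(x)=\mathbb E\,e_{\gamma b}(x)$. Conditionally on the past, for every real $x$,

$$\begin{aligned}\mathbb E\big(\Lambda_l-F_\gamma(x)\big)_+&\le\sum_{\mathcal B}\Pr(\mathcal B_l=\mathcal B)\,\mathbb E\big(e_{\gamma|\mathcal B|}(Y)-e_{\gamma|\mathcal B|}(x)\big)_+\\&=\mathbb E\big(F_\gamma(Y)-F_\gamma(x)\big)_+.\end{aligned}$$

The equality holds because each nonzero difference has the sign of $Y-x$. Thresholds outside the range of $F_\gamma$ are at most $\Pr(b=0)$, which bounds both variables from below. Both have mean 1, so $\Lambda_l\preceq F_\gamma(Y)$. Replacing the factors from last to first gives $\prod_l\Lambda_l\preceq\prod_lF_\gamma(Y_l)$ with independent $Y_l$.

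Let $p=2+\log(1/\delta)$. Nelson's inequality [23] states that the Ornstein–Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^p$. This operator maps $e_{s\sqrt{p-1}}$ to $e_s$. Therefore

$$\Big\|\prod_l\Lambda_l-1\Big\|_p^2\le\Big\|\prod_lF_{\gamma\sqrt{p-1}}(Y_l)-1\Big\|_2^2=\big(\mathbb E\,e^{\theta bb'}\big)^M-1,$$

where $b'$ is an independent copy of $b$ and $\theta=4(p-1)\kappa\le32G^2\log(1/\delta)/(m\sigma^2)$.

For $c_0\ge32$, (3) gives $\theta r\le1$. Also $\mathbb Ee^{xb}\le e^{2xm/J}$ for $0\le x\le1$. Applying this twice yields $\mathbb Ee^{\theta bb'}\le e^{4\theta m^2/J^2}$. By (3), $4M\theta m^2/J^2\le128\epsilon^2/c_0$. Hence $\|\prod_l\Lambda_l-1\|_p\le\epsilon/(12e)$ for a large absolute $c_0$. By Hölder's inequality, every event $O$ satisfies

$$|\mathbb P_h(O)-\mathbb Q(O)|\le\frac{\epsilon}{12e}\,\mathbb Q(O)^{1-1/p}\le\frac\epsilon{12}\big(\mathbb Q(O)+e^{-p}\big).$$

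Adding the total variation error gives $\mathsf T_h(O)\le e^{\epsilon/6}(\mathsf T_{h^\circ}(O)+\delta/19)$, and the same with $h$ and $h^\circ$ exchanged. Six such steps give the factor $e^\epsilon$ and an additive term of at most $6e\delta/19<\delta$. ∎

### B. Exact Privacy Loss

Let $\delta^*(\epsilon)$ be the least $\delta$ for which cyclic DP-CSGP is $(\epsilon,\delta)$-DP over all admissible losses. With $\Phi$ the standard normal distribution function, the privacy curve of $\mu$-Gaussian DP [13] is

$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

**Theorem 2 (Exact Privacy Loss).** Consider a sequence of instances with $\kappa$ fixed, $m/J\to0$, $\rho(1/T)\to0$ and

$$\frac{Tm}{J^2}\,(e^\kappa-1)\to\mu^2\in(0,\infty). \tag{8}$$

The dimension, the period and the network may all vary. Then $\delta^*(\epsilon)\to\delta_\mu(\epsilon)$ for every $\epsilon\ge0$.

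The constant comes from the following inequality.

**Lemma 3.** If the deterministic vectors $a_0,a_1,a_2$ lie in a ball of diameter $\sqrt\kappa$, then $\|\mathcal E(a_1-a_0)-\mathcal E(a_2-a_0)\|_2^2\le e^\kappa-1$.

*Proof.* Let $\varphi_a$ be the density of $\mathcal N(a,I)$. The left side equals $\int(\varphi_{a_1}-\varphi_{a_2})^2/\varphi_{a_0}$, which is convex in $a_0$. We may thus assume that $a_0$ lies on the boundary of the ball, with antipode $a_0+w$. Each $x=a_j-a_0$ then satisfies $\|x\|^2\le\langle x,w\rangle$. By (4),

$$\|\mathcal E(x)-1\|_2^2=e^{\|x\|^2}-1\le e^{\langle x,w\rangle}-1=\langle\mathcal E(x)-1,\mathcal E(w)-1\rangle.$$

So both functions $\mathcal E(a_j-a_0)-1$ lie in the $L^2$ ball with antipodal points $0$ and $\mathcal E(w)-1$. Its squared diameter is $e^\kappa-1$. ∎

*Proof of Theorem 2.* **Upper bound.** Put $\pi=m/J$, and fix an integer $K\ge4$. Cover $[1,T]$ by alternating long blocks of length $(K-2)m$ and short blocks of length $2m$, starting with a long one. Each family is a $K$-system with $M=O(\pi^{-2})$ blocks.

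We pass from word $1$ to word $2$ by changing first the long blocks and then the short ones. In each step the two words $h,h'$ share the same $h^\circ$, and hence the same $\Psi$ and $z_{(l)}$. Apply Lemma 2 to both words with $r=2$ and $\tau=1/T$. The total variation errors tend to zero. Primes refer to $h'$.

Condition on $S$ and on the $Z^t$ before $E_l^+$. The estimates below are uniform in this conditioning and in the losses. By (4) and (5), all $\mathcal E(u_{\mathcal B})$ with $|\mathcal B|\le2$ are bounded in $L^4(\mathbb Q)$. Also $\|\mathcal E(u_{\{s\}})-\mathcal E(\bar u_s)\|_2\to0$, because both second moments and the mixed moment equal $e^{\|\bar u_s\|^2+o(1)}$. Each singleton has probability $(1+o(1))/J$, and the pairs have total probability $O(\pi^2)$. With $H_s=\mathcal E(\bar u_s)-\mathcal E(\bar u_s')$, we obtain

$$\|\Lambda_l-\Lambda_l'\|_4=O(\pi),\qquad\Big\|\Lambda_l-\Lambda_l'-\frac1J\sum_{s\in E_l}H_s\Big\|_2=o(\pi).$$

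Each $H_s$ is centered, and $\|H_s\|_2^2\le e^\kappa-1$ by Lemma 3. It depends only on the entries $Z_c^t$ with $t\in I_c(s)$. Distinct times $s,s'\ge2m$ with $s\equiv s'\pmod m$ lie in different windows of every coordinate. The $H_s$ in one residue class are therefore independent. Cauchy–Schwarz over the $m$ classes gives, for every block except the first long one,

$$\Big\|\sum_{s\in E_l}H_s\Big\|_2^2\le m|E_l|(e^\kappa-1).$$

Under $\mathbb P_{h'}$, the variables $\chi_l=\Lambda_l/\Lambda_l'-1$ are martingale differences. Since $\Lambda_l'\ge1-K\pi$, their conditional fourth moments are $O(\pi^4)$. The sum $V$ of their conditional variances satisfies

$$V\le\frac{m(e^\kappa-1)}{J^2}\sum_l|E_l|+o(1).$$

Thus eventually $V\le\bar\mu^2$, where $\bar\mu=\mu(1+1/K)$ for the long blocks and $\bar\mu=\mu\sqrt{3/K}$ for the short blocks.

Reveal one more variable $Y$, with conditional law $\mathcal N(\sqrt{\bar\mu^2-V},1)$ under $\mathbb P_h$ and $\mathcal N(0,1)$ under $\mathbb P_{h'}$. This can only help the observer. The fourth-moment bound gives $\max_l|\chi_l|\to0$ and $\sum_l\chi_l^2-V\to0$ in probability. Hence the likelihood ratio $\Lambda$ satisfies

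$$\log\Lambda=\sum_l\chi_l+\sqrt{\bar\mu^2-V}\,Y-\bar\mu^2/2+o_P(1).$$

We use the martingale central limit theorem [24, Corollary 3.1]: if the conditional variances sum to $\bar\mu^2$ and the fourth moments sum to $o(1)$, the martingale converges in law to $\mathcal N(0,\bar\mu^2)$. It applies after splitting $Y$ into $M$ independent pieces of equal variance. So $\log\Lambda\Rightarrow\mathcal N(-\bar\mu^2/2,\bar\mu^2)$ under $\mathbb P_{h'}$.

For every event $O$ and every $\theta>0$,

$$\mathbb P_h(O)\le\theta\,\mathbb P_{h'}(O)+1-\mathbb E_{h'}\min(\Lambda,\theta). \tag{9}$$

Take limits and minimize over $\theta$. If $\mathsf T_{h'}(O)\to x$ along a sequence of events, then $\limsup\mathsf T_h(O)\le\Phi(\Phi^{-1}(x)+\bar\mu)$. Composing the two steps along convergent subsequences adds the two values of $\bar\mu$. Their sum tends to $\mu$ as $K\to\infty$. Hence $\limsup\delta^*(\epsilon)\le\delta_\mu(\epsilon)$.

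**Lower bound.** Algorithm 1 gives

$$x_i^t=\sum_{s<t}[(A-I)\hat X^s]_i-\eta\sum_{s\le t}U_i^s. \tag{10}$$

Each $\hat X^s$ is a sum of messages. For linear $Q_t$, the transcript therefore determines $Q_t\sum_{s\le t}U_i^s$.

Let $v$ be the $m$-th basis vector. Let all losses of node $i$ equal $-G\langle v,x\rangle$, except that $\ell_1=G\langle v,x\rangle$. The observer obtains the $\lfloor T/m\rfloor$ independent window sums of coordinate $m$. After centering and scaling, their law is $\sqrt\kappa\,\mathrm{Bin}(m,1/J)+\mathcal N(0,1)$ for word $1$ and $\mathcal N(0,1)$ for word $2$.

Replacing binomial values above 2 by zero costs $O(\pi)$ in total variation. The likelihood ratio of one window is then $1+\pi(e_{\sqrt\kappa}(Y)-1)+O(\pi^2)$ in $L^4$. Now $V\to\mu^2$, and the same limit theorem applies. Equality holds in (9) for $O=\{\Lambda>\theta\}$. Taking $\theta=e^\epsilon$ gives $\liminf\delta^*(\epsilon)\ge\delta_\mu(\epsilon)$. ∎

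**Remark 2.** The left side of (8) equals $(m/J)^2(T/m)(e^\kappa-1)$. This is the formula of [14] for $T/m$ steps with sampling rate $m/J$, sensitivity $2G$ and noise variance $m\sigma^2$. The buffer thus protects exactly as a mini-batch of size $m$ does, although the model moves after every sample and the windows of different coordinates overlap.

### C. Necessary Noise

**Theorem 3 (Noise Floors).** Suppose that Algorithm 1, with any $A$ and $\eta$, is $(\epsilon,\delta)$-DP over all admissible losses, where $\delta\le1/(24dJ)$. Let $\mathcal L=\epsilon+\log(24dJ)$.

(a) If the $Q_t$ are linear, possibly random but chosen independently of the run, and $\sum_t\operatorname{rank}Q_t\ge dT/m$, then $\sigma^2\ge G^2/(16m\mathcal L)$.

(b) If the $Q_t$ are independent sparsifiers that keep each coordinate with probability $a$, and $T\ge2/a^2$, then $\sigma^2\ge G^2/(8\mathcal L)$.

(c) If $Q_1$ is any compressor with $\mathbb E\|Q_1(x)-x\|^2\le\omega^2\|x\|^2$, then $\sigma^2+G^2/d\ge(1-\omega^2)G^2/(4\mathcal L)$.

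*Proof.* In the null data set, all losses of node $i$ are zero. In the alternative, one of them is $G\langle v,x\rangle$ for a unit vector $v$.

For (a) and (b), equation (10) shows that the observer learns $\Pi U$. Here $U=(U_i^t)_{t\le T}\in\mathbb R^{dT}$, and $\Pi$ is a known orthogonal projection of rank $\sum_t\operatorname{rank}Q_t$. Suppose that, with probability at least $1/12$ over the seeds, some diagonal block satisfies $v^\top\Pi_{tt}v\ge\theta$.

For the first such $t$, let $w\in\mathbb R^{dT}$ equal $v$ in block $t$ and zero elsewhere. Put $Y=\langle\Pi w,U\rangle/\|\Pi w\|$. Under the null, $Y\sim\mathcal N(0,\sigma^2)$. Under the alternative, flipping $B_t$ moves $Y$ by $G\|\Pi w\|\ge G\sqrt\theta$. So $|Y|\ge G\sqrt\theta/2$ with conditional probability at least $1/J$. Privacy requires

$$\frac1{12J}\le e^{\epsilon-G^2\theta/(8\sigma^2)}+\delta,\qquad\text{and hence}\qquad\sigma^2\ge\frac{G^2\theta}{8\mathcal L}.$$

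In (a), some $\Pi_{tt}$ has trace at least $d/m$. For $v$ uniform on the sphere, $v^\top\Pi_{tt}v$ has mean at least $1/m$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $1/(2m)$ with probability at least $1/12$. Averaging over the seeds gives a fixed $v$ for which $\theta=1/(2m)$ works.

In (b), coordinate 1 is sent at two consecutive times with probability at least $1-(1-a^2)^{\lfloor T/2\rfloor}>1/12$. This reveals the first coordinate of a single $U_i^t$, so $\theta=1$ works.

For (c), draw $v$ uniformly. Let $w$ be the unit vector along the first message of node $i$, or zero if that message is zero. Condition on $B_1=1$, and write $U=Gv+N_i^1$. Contractivity gives $\mathbb E[\langle w,U\rangle^2\mid U]\ge(1-\omega^2)\|U\|^2$. By symmetry, $\bar v=\mathbb E[v\mid U]$ is parallel to $U$. By Cauchy–Schwarz,

$$\mathbb E\|\bar v\|^2\ge\frac{(\mathbb E\langle v,U\rangle)^2}{\mathbb E\|U\|^2}=\frac{G^2}{G^2+d\sigma^2}.$$

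Therefore $\mathbb E\langle w,v\rangle^2\ge\mathbb E\langle w,\bar v\rangle^2\ge s$, where $s=(1-\omega^2)G^2/(G^2+d\sigma^2)$. Without the conditioning, the event $\langle w,v\rangle^2\ge s/2$ has probability at least $s/(2J)$.

Under the null, $w$ is independent of $v$, so this event has probability at most $2e^{-ds/4}$. Averaging the privacy inequality over $v$ gives $s/(2J)\le2e^{\epsilon-ds/4}+\delta$. If $ds\ge1$, this implies $ds\le4\mathcal L$. If $ds<1$, that bound is immediate. ∎

**Remark 3.** Theorem 1 of [1] takes $\sigma^2=G^2/d$, and its hypothesis implies $\omega^2\le1/10$. By (c), its privacy claim fails for every admitted compressor once $\delta\le1/(24dJ)$ and $d\ge9\mathcal L$. These examples can be given a lower-bounded objective by assigning the loss $G\sqrt{\|x\|^2+G^2/L^2}$ to another node and zero to the rest.

### D. Utility Guarantee

Let $F=f(0)-\inf f<\infty$.

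**Theorem 4 (Utility Guarantee).** If $\eta L\le1$, cyclic DP-CSGP satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{2F}{\eta T}+\frac{\eta L(G^2+d\sigma^2)}n+32\Gamma^2\eta^2L^2(m^2G^2+md\sigma^2). \tag{11}$$

Three times this bound holds for the averages $\frac1n\sum_i\hat x_i^t$, which are functions of the transcript.

*Proof.* Column-stochasticity gives $\bar x^t=\bar x^{t-1}-\frac\eta n\sum_iU_i^t$. Given the past, $\frac1n\sum_iU_i^t$ has mean $\bar g^t=\frac1n\sum_i\nabla f_i(z_i^t)$ and variance at most $(G^2+d\sigma^2)/n$. Smoothness and $\eta L\le1$ give

$$\begin{aligned}\mathbb Ef(\bar x^t)\le{}&\mathbb Ef(\bar x^{t-1})-\frac\eta2\mathbb E\|\nabla f(\bar x^{t-1})\|^2\\&+\frac\eta2\mathbb E\|\bar g^t-\nabla f(\bar x^{t-1})\|^2+\frac{\eta^2L(G^2+d\sigma^2)}{2n}.\end{aligned}$$

We have $\|\bar g^t-\nabla f(\bar x^{t-1})\|^2\le\frac{L^2}n\sum_i\|z_i^t-\bar x^{t-1}\|^2$. Applying Lemma 1(i) and summing over $t$ proves (11).

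Each coordinate of $\frac1n\sum_i\hat x_i^t$ equals that of $\bar x^s$ for a deterministic $s\in(t-2m,t]$. Its mean squared distance from $\bar x^t$ is thus at most $8\eta^2(m^2G^2+md\sigma^2)$. Smoothness gives the last claim. ∎

From now on $L$, $G$ and $F$ are treated as constants.

**Corollary 1.** There is a constant $c_3$ with the following property. Let $\epsilon\le1$, $\delta\le1/e$ and

$$J\epsilon\ge c_3\,n^{3/2}\Gamma^2\big(m^{3/2}+m^4d^{-3/2}\big). \tag{12}$$

Then, with suitable parameters, cyclic DP-CSGP is $(\epsilon,\delta)$-DP and has utility $O(\alpha)$ after $O(J^2\epsilon^2\log(J/\delta)/m)$ iterations. Each link carries $O(dJ^2\epsilon^2\log(J/\delta)/m^2)$ numbers in total.

*Proof.* For large $c_3$, (12) implies $m\le J\epsilon/2$ and $n\le J$. Let $r$ be a large constant multiple of $\log(J/\delta)$, rounded up, and set

$$T=\Big\lceil\frac{rJ^2\epsilon^2}m\Big\rceil,\qquad\sigma^2=\frac{c_0TG^2\log(1/\delta)}{J^2\epsilon^2},\qquad\eta=\frac1{T\alpha}.$$

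Then (3) holds and $T(m/J)^r\le\delta/50$. Moreover,

$$\eta\le\frac{m\sqrt n}{rJ\epsilon\sqrt{d\log(1/\delta)}},\qquad G+R=O\Big(r\sqrt{d\log(1/\delta)/m}\Big).$$

Hence $\rho(\delta/50)=O(n^{3/2}\Gamma^2m^{3/2}/(J\epsilon))$, which is at most $1/8$ by (12). So Theorem 1 applies, and $\eta L\le1$.

Since $G^2\le d\sigma^2=c_0G^2nT\alpha^2$, the first two terms of (11) are $O(\alpha)$. The third is $O(n\Gamma^2(m^4/d+m^2)/(J\epsilon)^2)$. This is $O(\alpha)$ by (12) and $m\le d$. ∎

**Corollary 2.** Fix the network, $\epsilon\le1$, $\delta\le1/e$, $c_2$ and an integer $k$. Let $J\to\infty$ with $d=km=o(J^{2/3})$. Use the parameters (2), with $T$ rounded down and $\sigma^2=G^2/d$. Then the worst-case privacy curve converges to $\delta_\mu$, where

$$\mu=\frac{\epsilon}{c_2\sqrt{\log(1/\delta)}}\sqrt{\frac{e^{4k}-1}{k}}.$$

For $k=1$ and $c_2=13$, the algorithm is $(\epsilon,\delta)$-DP for all large $J$. If also $d^{5/2}=O(J)$, it has utility $O(\alpha)$.

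*Proof.* Here $\kappa=4k$ and $\rho(1/T)=O((d^{3/2}+d\sqrt{\log J})/J)\to0$, so Theorem 2 applies. For $k=1$ and $c_2=13$, we have $\mu<0.57\,\epsilon/\sqrt{\log(1/\delta)}$. Thus $\delta_\mu(\epsilon)\le\Phi(-\sqrt{2\log(1/\delta)})\le\delta/2$. The right side of (11) is $O(\alpha+d^3/J^2)$. ∎

**Remark 4.** The first two terms of (11) sum to at least a constant times $\sqrt{d\sigma^2/(nT)}$. By Theorem 3, for small $\delta$ a bound of this form reaches $O(\alpha)$ only after $\tilde\Omega(J^2\epsilon^2)$ iterations with exact communication or random sparsification. With any linear compressor of rate $1/m$, it needs $\tilde\Omega(J^2\epsilon^2/m)$ iterations, which Corollary 1 attains. This comparison concerns Algorithm 1 and bounds of the form (11). It is not a lower bound for all private optimizers.

## V. Conclusion

The order in which an error-feedback compressor sends coordinates determines how much noise DP-CSGP needs. Random order leaves the noise floor in place. Cyclic order lowers it by the compression ratio, and in the limit it gives exactly the privacy of mini-batching. The guarantee requires smooth per-sample losses, a small step size, and nodes that follow the protocol and keep their states $x_i^t,z_i^t$ secret. The results are theoretical, and we have not optimized the constants or the dependence on the network in (12).

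## Appendix

We prove Lemma 1. Let $X_c$ denote column $c$ of $X$, and let $t\in(t_j,t_{j+1}]$ lie in a window of $c$. Throughout this window $\hat X_c^{t-1}=X_c^{t_j}$. Since $X^0=0$ and all windows after the first have length $m$,

$$X_c^{t_j}=-\eta\sum_{l\le j}\ \sum_{s\in(t_{l-1},t_l]}P^{j-l}U_c^s,\qquad W_c^t=\Big(I+\frac{t-t_j}m(P-I)\Big)X_c^{t_j}-\eta\sum_{t_j<s<t}U_c^s. \tag{13}$$

In the first sum $t-s<(j-l+3)m$. So $j-l\ge\psi(t-s)$, where $\psi(u)=\max\{0,\lfloor u/m\rfloor-2\}$. Hence $W_c^t=-\eta\sum_{s<t}M_c(t,s)U_c^s$, where the deterministic matrix $M_c(t,s)$ is a convex combination of powers of $P$ with exponents at least $\psi(t-s)$. Note that $\sum_{u\ge0}\lambda^{\psi(u)}\le3m/(1-\lambda)$.

The matrix $A^t$ is the mean of $P^b$ for $b\sim\mathrm{Bin}(t,1/m)$. With $\lambda_m=1-(1-\lambda)/m$, this gives

$$y_i^t\ge\beta,\qquad\|A^t-\phi\mathbf 1^\top\|_2\le C\lambda_m^t,\qquad\|(P-I)A^t\|_2\le2C\lambda_m^t.$$

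We also use $t\lambda_m^t\le m/(1-\lambda)$.

*Part (i).* We have

$$W_c^t-y^t\bar x_c^{t-1}=-\eta\sum_{s<t}\Big(M_c(t,s)-\frac1nA^t\mathbf 1\mathbf 1^\top\Big)U_c^s.$$

For every $c$, the matrix in parentheses has norm at most $a_s=C\lambda^{\psi(t-s)}+C\lambda_m^t$. Here $a_s\le2C$ and $\sum_{s<t}a_s\le4Cm/(1-\lambda)$. Bound the gradient part by the triangle inequality and the noise part by independence. This yields

$$\frac1n\sum_i\mathbb E\|w_i^t-y_i^t\bar x^{t-1}\|^2\le2\eta^2\Big(\frac{16C^2m^2G^2}{(1-\lambda)^2}+\frac{8C^2md\sigma^2}{1-\lambda}\Big).$$

Dividing by $\beta^2$ proves (i).

*Part (ii).* Now $\|U^s\|_F\le\sqrt n\,(G+R)$, and

$$W^t-W^{t-1}=-\eta U^{t-1}+\frac1m(P-I)\hat X^{t-1}.$$

By (13) and $\|P^{b+1}-P^b\|_2\le2C\lambda^b$, this has norm at most $\beta\nu_0$, where $\nu_0=7\Gamma\sqrt n\,\eta(G+R)$. Since $W^1=0$, it follows that $\|z_i^{t-1}\|\le(t-1)\nu_0$. Also $|y_i^t-y_i^{t-1}|\le2C\sqrt n\,\lambda_m^{t-1}/m$. The identity

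$$y_i^t(z_i^t-z_i^{t-1})=w_i^t-w_i^{t-1}-(y_i^t-y_i^{t-1})z_i^{t-1}$$

then gives $\|z_i^t-z_i^{t-1}\|\le(1+2\Gamma\sqrt n)\nu_0\le\nu$. ∎
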